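# On the Existence of Global Motions of a Rod with Convex Clockwise Duhem Hysteresis under White-Noise Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional wave equation in which the stress is the output of a clockwise (CW) Duhem operator driven by the strain. The slopes of the operator are assumed to depend on the stress only, and its loops to be convex. This covers the Dahl model and the class I Bouc–Wen model without post-yield stiffness. The load contains a white-noise term of arbitrarily small intensity, whose spatial profile has an almost everywhere nonzero derivative. For periodic $H^1$ data of any size with unsaturated stress, we prove that the equation without viscous damping has a global martingale solution with continuous stress. The main step is to show that vanishing viscosity leaves no ratcheting defect in the Duhem law. The relations of compensated compactness allow such a defect, and it is the noise that excludes it. Uniqueness and the noise-free problem are not settled.

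## 1. Introduction

Hysteresis in mechanical systems is often described by Duhem operators, such as the Dahl and Bouc–Wen models [3, 20]. In the admissible range of parameters, these operators have clockwise (CW) dynamics from the deformation $\xi$ to the force $\sigma$. That is, there is a storage function $H_\circlearrowright\ge0$ with
$$\frac{d}{dt}H_\circlearrowright\le \sigma\dot\xi .\tag{1}$$

Ouyang, Andrieu and Jayawardhana [14] gave sufficient conditions for (1), constructed $H_\circlearrowright$, and used it to analyze a mass with Dahl friction. Later work treats feedback loops with finite-dimensional linear systems [15] and single oscillators without viscous damping [13]. In those problems the motion solves an ordinary differential equation.

When the hysteresis is distributed along a rod, the equation of motion is
$$u_{tt}=\sigma_x+\text{load},\qquad \sigma(x,\cdot)=\Phi\big(u_x(x,\cdot),\sigma_0(x)\big),\tag{2}$$
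where $\Phi$ is the hysteresis operator. Inequality (1) still provides a formal Lyapunov function, but the existence of a motion is now in question. For operators of Preisach type, existence was proved by Krejčí [12] and Visintin [19], using closure properties that Duhem operators lack (see [18] and the example below). Sandler [16] objected to laws of this kind in dynamics because of their response to small cycles. We know of no earlier global existence theorem for (2) with the Dahl or Bouc–Wen law and general data.

In Theorem 1 we prove such a theorem in the setting of random vibration, for which Wen introduced his model [20]. The slopes of $\Phi$ depend on the stress only and its loops are convex. The rod is periodic, or clamped by reflection. The load is $b(x,t)+g(x)\dot B(t)$, where $b$ and $g$ are smooth, $B$ is a Brownian motion, and $g'\ne0$ almost everywhere. The initial velocity and the unsaturated initial stress are arbitrary in $H^1$. The solution is a limit in law of Kelvin–Voigt approximations, with a vanishing amount of hardening added if the operator saturates.

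Several of our tools are known. The use of convex loops to bound first derivatives is Krejčí's second energy inequality [12]. Compensated compactness is due to Murat, Tartar and DiPerna [17, 4], and was extended to stochastic equations in [5, 1]. We implement it through Varadhan's interaction identity, following [8] and the stochastic version in [11]. The new ingredients are Lemmas 2 and 4. The first shows that a ratcheting defect requires the Young measure of the strain rate to have an atom at zero. The second shows that the noise removes this atom. Noise is known to restore uniqueness for some first-order equations [6, 7]; here it is used to identify the constitutive law of a weak limit.

To illustrate the difficulty, consider the Dahl model $\dot\sigma=\dot\xi-\sigma|\dot\xi|$. Let $\xi_k$ be a triangular wave with slopes $\pm1$ and amplitude $1/k$. Then $\dot\sigma_k=\dot\xi_k-\sigma_k$, so
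$$\xi_k\to0,\qquad \sigma_k(t)\to\sigma(0)\exp(-t)\qquad\text{uniformly}.$$
In the limit, the stress relaxes at constant strain and the Duhem law fails. This effect is called *ratcheting*. It shows that even Lipschitz bounds on approximate solutions of (2) would not justify passing to the limit.

## 2. Duhem operator and the hysteretic rod

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T)$. We write $e_+=\max\{e,0\}$ and $e_-=\min\{e,0\}$, and use the same sign convention for the two parts of a signed measure.

For an absolutely continuous input $\xi$, the Duhem operator $\sigma=\Phi(\xi,\sigma_0)$ is defined by
$$\dot\sigma=p(\sigma,\dot\xi),\quad \sigma(0)=\sigma_0,\qquad p(\sigma,e):=f_1(\sigma)e_++f_2(\sigma)e_- .$$
Throughout the paper we assume the following.

**(C)** The functions $f_1,f_2:\mathbb R\to[0,\infty)$ are bounded and Lipschitz, $f_1$ is nonincreasing, $f_2$ is nondecreasing, and $f_1(0)=f_2(0)>0$.

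Thus loading curves are concave and unloading curves are convex. Let $I=(\sigma^-,\sigma^+)$ be the open interval on which $f_1f_2>0$. Its finite endpoints, if any, are the *saturation levels*. We write $f=f_1(\sigma)$ when $e\ge0$ and $f=f_2(\sigma)$ when $e<0$, and likewise for $f'$. Then $p=fe$ and $f'e\le0$.

Such an operator is CW. The construction of [14], with zero anhysteresis function, gives
$$H_\circlearrowright(\sigma)=\int_0^\sigma\frac{s\,ds}{\max\{f_1(s),f_2(s)\}},\qquad H_\circlearrowright'(\sigma)\,p(\sigma,e)\le\sigma e .\tag{3}$$
The inequality follows by checking the signs of $\sigma$ and $e$.

We describe the load by its primitive
$$L(x,t)=\int_0^tb(x,s)\,ds+g(x)B(t),$$
where $b\in C^\infty(\mathbb T\times\mathbb R_+)$ and $g\in C^\infty(\mathbb T)$. The initial velocity $v_0$ and stress $\sigma_0$ belong to $H^1(\mathbb T)$, and $\sigma_0$ takes values in $I$.

**Definition 1.** For a given continuous path $B$, a *motion* is a pair $(v,\sigma)$ on $\mathbb T\times\mathbb R_+$ such that, for every $\tau>0$:

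1. $\sigma$ is continuous with values in $\bar I$, $\sigma(\cdot,0)=\sigma_0$, and $\sigma_x,\sigma_t\in L^\infty(0,\tau;L^2)$;
2. $v=v_0+\int_0^t\sigma_x\,ds+L$;
3. $v_x$ is a finite measure on $\mathbb T\times(0,\tau)$ and, as measures,
$$\sigma_t=f_1(\sigma)(v_x)_++f_2(\sigma)(v_x)_- .\tag{4}$$

A *martingale solution* consists of a filtered probability space, a Brownian motion $B$ for its filtration, and an adapted pair $(v,\sigma)$ that is almost surely a motion.

As in perfect plasticity, the measure $v_x$ allows slip at saturated cross-sections. Proposition 1 shows that these form a null set and that (4) gives the constitutive law in (2).

### 2.1 Dahl model

For $\rho,F_c>0$ and $r\ge1$, the Dahl model has
$$f_1(\sigma)=\rho(1-\sigma/F_c)^r,\qquad f_2(\sigma)=\rho(1+\sigma/F_c)^r,\qquad|\sigma|\le F_c .$$
The interval $I=(-F_c,F_c)$ is invariant, so we may extend both functions by constants outside it. Then (C) holds.

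### 2.2 Bouc–Wen model

For $\rho>0$ and $r\ge1$, the Bouc–Wen model has
$$f_{1,2}(\sigma)=\rho-\beta|\sigma|^r\mp\zeta\sigma|\sigma|^{r-1}.$$
Assume $-\zeta<\beta\le\zeta$, which is class I in the terminology of [10]. The saturation levels are $\pm(\rho/(\beta+\zeta))^{1/r}$, and (C) holds after the same extension by constants.

## 3. Main result

The construction uses three objects: a viscous approximation, a family of entropy functions, and a Young measure. We introduce them in turn and then state the theorem.

### 3.1 Viscous approximation

An *approximating sequence* consists of:

- viscosities $\mu_n\in(0,1]$ with $\mu_n\to0$;
- uniformly Lipschitz $C^1$ functions $f_i^n\ge\mu_n^{1/4}$ that have the monotonicity in (C) and converge uniformly to $f_i$;
- smooth data $(v_0^n,\sigma_0^n)\to(v_0,\sigma_0)$ in $H^1$, with $\mu_n\|(v_0^n)''\|$ bounded.

One is obtained by mollifying everything at scale $\mu_n$ and adding $\mu_n^{1/4}$ to the slopes. If the $f_i$ are $C^1$ and bounded away from zero, one can take $f_i^n=f_i$ for large $n$.

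The $n$-th problem is the Kelvin–Voigt rod
$$v=v_0^n+\int_0^t(\sigma+\mu_nv_x)_x\,ds+L,\qquad\sigma_t=p^n(\sigma,v_x),\qquad\sigma(\cdot,0)=\sigma_0^n.\tag{5}$$
We usually omit the index $n$, and set
$$e=v_x,\qquad a=\sigma_x,\qquad A=a+\mu e_x,$$
$$R=1+a^2+fe^2+\mu\,(A_x^2+fe_x^2+a^2e^2),$$
$$\Gamma_n(\tau)=1+\sup_{t\le\tau}\int_{\mathbb T}(A^2+a^2+fe^2)\,dx+\int_0^\tau\!\!\int_{\mathbb T}(R+|e|)\,dx\,dt .$$

**Lemma 1.** *Problem (5) has a unique global adapted solution with $\sigma,e,A\in C([0,\tau];H^1)$ and $A\in L^2(0,\tau;H^2)$ for all $\tau$. For each $\tau$, the sequence $\Gamma_n(\tau)$ is bounded in probability, and*
$$\sup_n\ \mathbb E\sup_{t\le\tau}\int_{\mathbb T}(A^2+fe^2)\,dx<\infty.\tag{6}$$

The proof is in Appendix A.

### 3.2 Entropy functions

For $\sigma\in I$, let $c=\sqrt f$. It equals $c_1=\sqrt{f_1(\sigma)}$ or $c_2=\sqrt{f_2(\sigma)}$, according to the sign of $e$. Put $W=A+ce$ and $Z=A-ce$. For $\omega\in\mathbb R$, define
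$$S_\omega=\exp(i\omega W)+\exp(i\omega Z),\qquad D_\omega=\frac{\exp(i\omega W)-\exp(i\omega Z)}{c},\qquad F_\omega=c^2D_\omega .$$
Although $c$ jumps at $e=0$, these functions are continuous, because $W=Z$ there.

By an *entropy pair* $(\eta,q)$ we mean $(S_\omega,F_\omega)$ or $(D_\omega,S_\omega)$. For $e\neq0$, differentiation gives
$$\eta_A=i\omega\eta,\qquad\eta_e=q_A=i\omega q,\qquad q_e=c^2\eta_A.\tag{7}$$
In particular, $\eta$ is $C^1$ in $(e,A)$ with Lipschitz gradient.

Let $\nu$ be a probability measure in the variables $(e,A)$, and let $\langle\cdot\rangle$ denote integration against it. We say that $\nu$ satisfies the *commutation relations* if
$$\langle\eta\tilde q-q\tilde\eta\rangle=\langle\eta\rangle\langle\tilde q\rangle-\langle q\rangle\langle\tilde\eta\rangle\tag{8}$$
for any two entropy pairs.

**Lemma 2.** *Let $c_1\ne c_2$. If $\nu$ satisfies (8) and $\nu\{e=0\}=0$, then $\nu$ is concentrated on $\{e>0\}$ or on $\{e<0\}$.*

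The proof is in Appendix B. The hypothesis $\nu\{e=0\}=0$ cannot be dropped.

**Example 1.** In the coordinates $(W,Z)$, let
$$\nu=\frac{c_1\delta_{(1,-1)}+c_2\delta_{(-1,1)}}{2(c_1+c_2)}+\frac{\delta_{(1,1)}+\delta_{(-1,-1)}}4 .$$
This measure satisfies all the relations (8), as is checked in Appendix B. Its mean strain rate is $\langle e\rangle=0$, while its mean stress rate is $\langle p\rangle=(c_1-c_2)/2$. So the commutation relations are compatible with ratcheting. Persistent oscillations for a related degenerate stress law were found by Greenberg and Rascle [9].

### 3.3 Young measure

Consider the random variables
$$\Big(B,\ \sigma^n,\ e^n_+\,dx\,dt,\ |e^n_-|\,dx\,dt,\ dx\,dt\,\delta_{(e^n,A^n)},\ (\Gamma_n(k))_{k\in\mathbb N}\Big).\tag{9}$$
We use locally uniform convergence for the functions and vague convergence for the positive Radon measures, so the state space is Polish. Lemma 1 bounds $\sigma^n_x$ and $\sigma^n_t$ in $L^\infty(0,\tau;L^2)$ in probability, and hence bounds $\sigma^n$ in $C^{1/2}(\mathbb T\times[0,\tau])$. The laws of (9) are therefore tight.

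By the theorems of Prokhorov and Skorokhod [2], any subsequence has a further subsequence that can be realized, with the same laws, so as to converge almost surely. Denote the limit by
$$(B,\sigma,\lambda_1,\lambda_2,\nu,(\Gamma(k))_{k\in\mathbb N}).$$

On the open set $O=\{(x,t):\sigma(x,t)\in I\}$, the sequence $(e^n,A^n)$ is almost surely bounded in $L^2_{\rm loc}$. Over $O$ we thus have $\nu=dx\,dt\,\nu_{x,t}$, where the $\nu_{x,t}$ are probability measures. Every continuous function of $(\sigma^n,e^n,A^n)$ with at most linear growth converges weakly, locally in $O$, to its $\nu_{x,t}$-average.

**Lemma 3.** *Almost surely, $\nu_{x,t}$ satisfies (8), with $\sigma=\sigma(x,t)$, for almost every $(x,t)\in O$.*

**Lemma 4.** *Almost surely, $\nu_{x,t}\{e=0\}=0$ for almost every $(x,t)\in O$ with $g'(x)\neq0$.*

The proofs are in Appendices C and D.

The idea of Lemma 4 is as follows. We construct a bilinear functional of the entropies at frequencies $\omega\le N$ that tends to zero, as $N\to\infty$, for every Young measure. An atom at $e=0$ would make its quadratic variation of order $N^2$. Keeping the functional small would then need a drift much larger than $N^2$, and the finite viscous dissipation cannot supply it.

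### 3.4 Rod with clockwise hysteresis

**Theorem 1.** *Assume (C). Let $v_0,\sigma_0\in H^1(\mathbb T)$, with $\sigma_0$ taking values in $I$. Let $b$ and $g$ be smooth, with $g'\neq0$ almost everywhere. Then there is a martingale solution on $\mathbb T\times\mathbb R_+$ such that*
$$\mathbb E\operatorname*{ess\,sup}_{t\le\tau}\big(\|\sigma_x\|^2+\|\sigma_t\|^2\big)<\infty\qquad\text{for every }\tau.\tag{10}$$
*Moreover, for every approximating sequence the laws of $(B,\sigma^n)$ are tight for locally uniform convergence, and each limit point is the law of $(B,\sigma)$ for such a solution.*

The proof is in Appendix E.

**Remark 1.** Suppose that $v_0,b,g$ are odd in $x$ and $\sigma_0$ is even, and choose approximate data with the same parities. By uniqueness for (5), $v^n$ is odd and $\sigma^n$ is even, and so are their limits. The solution then describes a rod on $(0,\frac12)$ with clamped ends, where an end can slip only at saturation. For instance, $g$ may be any nonzero multiple of $\sin2\pi x$.

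The next result relates Definition 1 to (1) and (2).

**Proposition 1.** *Let $(v,\sigma)$ be a martingale solution, and let $u=u_0+\int_0^tv\,ds$ with $u_0\in H^1(\mathbb T)$. The following hold almost surely.*

*(i) The set $\Sigma_\tau$ of points $x$ at which the stress saturates during $[0,\tau]$ is closed and has measure zero. For almost every $x\notin\Sigma_\tau$, the strain $u_x(x,\cdot)$ is absolutely continuous and $\sigma(x,\cdot)=\Phi(u_x(x,\cdot),\sigma_0(x))$ on $[0,\tau]$.*

*(ii) The function $V=\int_{\mathbb T}\big(\frac12v^2+H_\circlearrowright(\sigma)\big)dx$ satisfies*
$$V(t)\le V(0)+\int_0^t\!\!\int_{\mathbb T}bv\,dx\,ds+\int_0^t\!\Big(\int_{\mathbb T}gv\,dx\Big)dB+\frac t2\|g\|^2 .$$

*Proof.* (i) The set $\Sigma_\tau$ is the projection of a compact set, so it is closed. On $O$ both slopes are positive. By (4), $v_x$ therefore has a density $e$ on $O$, which is integrable up to time $\tau$.

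For almost every $x$, the function $\sigma(x,\cdot)$ is absolutely continuous, $\int_0^\tau1_O|e|\,dt<\infty$, and $\sigma_t=p(\sigma,e)$ while $\sigma\in I$. If $\sigma^+$ is finite, then $f_1(\sigma)\le C(\sigma^+-\sigma)$, so
$$(\sigma^+-\sigma)_t\ge-Ce_+(\sigma^+-\sigma).$$
A similar inequality holds at $\sigma^-$. By Gronwall's lemma, $\sigma(x,\cdot)$ cannot reach an endpoint of $I$. Hence $\Sigma_\tau$ is null. Outside it, $u_x=u_0'+\int_0^te\,ds$, which proves (i).

(ii) By (3) and (4), $H_\circlearrowright(\sigma)_t\le\sigma v_x$ as measures. Since $\sigma$ is continuous and $\sigma_x\in L^2$, mollifying $\sigma$ justifies integration by parts. This gives
$$\frac d{dt}\int H_\circlearrowright(\sigma)\,dx\le-\int\sigma_xv\,dx.$$
Adding Itô's formula for $\frac12\|v\|^2$ proves (ii). ∎

## 4. Examples

### 4.1 Energy balance of the Dahl rod

Take the Dahl model with $r=1$, and let $b=0$. Then (4) reads $\sigma_t=\rho\,(v_x-\sigma|v_x|/F_c)$. Multiply by $\sigma/\rho$ and argue as in Proposition 1(ii). By (10), the stochastic integral has mean zero. The solution of Theorem 1 thus satisfies
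$$\mathbb E\Big[\frac{\|v(t)\|^2}2+\frac{\|\sigma(t)\|^2}{2\rho}+\frac1{F_c}\int_{\mathbb T\times(0,t)}\sigma^2\,d|v_x|\Big]=\frac{\|v_0\|^2}2+\frac{\|\sigma_0\|^2}{2\rho}+\frac t2\|g\|^2 .$$
All the energy supplied by the noise is either stored or dissipated by hysteresis.

### 4.2 Absence of slip for the Dahl model with $r\ge3$

For $\sigma<F_c$, let $\Lambda(\sigma)=\int_0^{\max\{\sigma,0\}}ds/f_1(s)$. For almost every $x$ we have $\Lambda(\sigma)_t\le e_+$, so $\Lambda(\sigma(\cdot,t))$ is integrable for each $t$.

If $\sigma(x_0,t)=F_c$, the $H^1$ bound gives $F_c-\sigma(x,t)\le C|x-x_0|^{1/2}$. Then $\Lambda(\sigma(x,t))\ge c_0|x-x_0|^{-(r-1)/2}$ near $x_0$, for some $c_0>0$, and this is not integrable when $r\ge3$. The same argument applies at $-F_c$. For these exponents, therefore, the stress never saturates and $v_x\in L^\infty(0,\tau;L^2)$ almost surely.

## 5. Conclusion

We have constructed global motions of a rod governed by a CW Duhem operator satisfying (C), under a load with a nondegenerate white-noise component. Convexity of the loops keeps the stress continuous. The noise prevents ratcheting in the vanishing viscosity limit, and the storage function of [14] gives an energy inequality for the resulting motion.

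We do not prove uniqueness, and we do not treat slopes that depend on the strain or a linear spring in parallel with $\Phi$. For $g=0$, Lemmas 1–3 remain valid, but Example 1 shows that they do not suffice to identify the limit.

## Appendix A. Proof of Lemma 1

*Existence.* With $Y=\sigma+\mu e-\mu L_x$, problem (5) becomes
$$Y_t=\mu Y_{xx}+\mu^2L_{xxx}+p(\sigma,e),\qquad\sigma_t=p(\sigma,e),\qquad e=\frac{Y-\sigma}\mu+L_x .$$
The function $p$ is locally Lipschitz and $|p|\le C|e|$. For each continuous path $B$, the contraction principle and Gronwall's lemma give a unique global continuous mild solution $(Y,\sigma)$. It depends continuously and causally on $B$, so it is adapted.

Comparing the solution with its spatial translates shows that $Y$ and $\sigma$ are Lipschitz in $x$, uniformly on $[0,\tau]$. Thus $p\in L^\infty(0,\tau;H^1)$ and $\sigma\in C([0,\tau];H^1)$. The $L^2$ regularity of the heat equation gives $Y\in C([0,\tau];H^2)\cap L^2(0,\tau;H^3)$.

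Set $A=Y_x+\mu L_{xx}$ and $v=v_0^n+\int_0^tA\,ds+L$. Then $v_x=e$, and (5) holds. For almost every $x$,
$$de=A_x\,dt+dL_x,\qquad dA=(p_x+\mu A_{xx})\,dt+\mu\,dL_{xx},\qquad da=p_x\,dt,\tag{A.1}$$
where $p_x=fe_x+f'ea$.

We apply Itô's formula at fixed $x$ and then integrate in $x$. The formula is valid for any $C^1$ function of $(\sigma,e,A)$ whose $(e,A)$-gradient is Lipschitz in $(e,A)$ with a constant $M$ independent of $\sigma$. In that case the second-order correction is a drift bounded by $CM$. This follows by mollifying the function: the first-order integrals converge, and the corrections are uniformly Lipschitz in time.

Below, $C$ does not depend on $n$.

*First estimate.* Let $P=\frac12fe^2$. Then $P_e=p$, and (C) gives $P_\sigma\,p=\frac12ff'e^3\le0$. Put $E_A=\int(P+\frac12A^2)\,dx$. Since $\int(pA_x+Ap_x)\,dx=0$ and $p^2\le CP$, (A.1) yields
$$dE_A+\mu\|A_x\|^2dt\le C(1+E_A)\,dt+\Big(\int(pg'+\mu Ag'')\,dx\Big)dB .$$
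The square of the stochastic integrand is at most $CE_A$, and $E_A(0)$ is bounded. Localization, the Burkholder–Davis–Gundy inequality and Gronwall's lemma give
$$\mathbb E\Big[\sup_{t\le\tau}E_A+\mu\int_0^\tau\|A_x\|^2dt\Big]\le C.\tag{A.2}$$
This proves (6).

*Second estimate.* Put $E_a=\int(P+\frac12a^2)\,dx$. Since $\int(pA_x+ap_x)\,dx=-\mu\int p_xe_x\,dx$, we have
$$dE_a+\mu\Big(\int p_xe_x\,dx\Big)dt\le C(1+E_A)\,dt+\Big(\int pg'\,dx\Big)dB .$$
Now $0\le-f'e\le C|e|$ and $ae_x=Ae_x-\mu e_x^2\le|A||e_x|$. Hence
$$p_xe_x\ge fe_x^2-C|e||A||e_x| .$$
Because $e$ has mean zero, $\|e\|_\infty^2\le2\|e\|\|e_x\|$. With $\delta=\mu^{1/4}\le f$, Young's inequality gives
$$C\mu\|e\|_\infty\|A\|\|e_x\|\le\frac{\mu\delta}2\|e_x\|^2+C\mu\delta^{-3}\|e\|^2\|A\|^4\le\frac\mu2\int fe_x^2\,dx+CE_A^3 .$$
By (A.2), $\sup_{t\le\tau}E_a$ and $\mu\iint fe_x^2$ are therefore bounded in probability. So is $\mu\iint a^2e^2$, since
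$$\mu\|e\|_\infty^2\le\delta\|e\|^2+\mu^2\delta^{-1}\|e_x\|^2\le\int(fe^2+\mu fe_x^2)\,dx .$$
We also record that
$$\iint(A-a)^2=\mu^2\iint e_x^2\le\mu^{3/4}\,\Gamma_n(\tau).\tag{A.3}$$

*Third estimate.* The preceding bounds control $\sup|\sigma|$ and $\sup_t\|v\|$ in probability. They also bound the work from above, because
$$\iint\sigma e\le\iint(\sigma+\mu e)e=-\iint Av .$$
Choose $s_0>0$ with $[-s_0,s_0]\subset I$. If $\sigma\operatorname{sgn}e\ge s_0$, then $|e|\le\sigma e/s_0$. Otherwise, for $e\ne0$, the slope $f$ is bounded below independently of $n$. In all cases,
$$|e|\le\sigma e/s_0+C(1+|\sigma|)f|e| .$$
Thus $\iint|e|$ is bounded in probability. ∎

## Appendix B. Proof of Lemma 2

Regard $\nu$ as a measure in the coordinates $(W,Z)$. Since $W-Z=2ce$, it has no mass on the diagonal. Let $\nu_1$ and $\nu_2$ be its restrictions to $\{W>Z\}$ and $\{W<Z\}$.

Let $m$ be the sum of the two marginals of $\nu$. Write the $W$-marginal of $\nu_k$ minus its $Z$-marginal as $u_km$. Then $|u_1|+|u_2|\le1$. Put
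$$j=c_1u_1+c_2u_2,\qquad h=u_1/c_1+u_2/c_2 .$$
The averages $\langle S_\omega\rangle$, $\langle F_\omega\rangle$ and $\langle D_\omega\rangle$ are the Fourier transforms of $m$, $jm$ and $hm$.

With $X=\exp(i\omega W+i\omega'Z)$ and $X^*=\exp(i\omega Z+i\omega'W)$, we have
$$S_\omega S_{\omega'}-F_\omega D_{\omega'}=2(X+X^*),$$
$$F_\omega S_{\omega'}-S_\omega F_{\omega'}=2c\,(X-X^*),\qquad D_\omega S_{\omega'}-S_\omega D_{\omega'}=2(X-X^*)/c .$$
Let a star on a measure denote reflection in the diagonal. By uniqueness of the Fourier transform, (8) is equivalent to three identities between measures in the variables $(s,s')$:
$$2(\nu+\nu^*)=\big(1-j(s)h(s')\big)\,m\otimes m,\tag{B.1}$$
$$2\big(c\nu-(c\nu)^*\big)=\big(j(s)-j(s')\big)\,m\otimes m,\tag{B.2}$$
$$2\big(\nu/c-(\nu/c)^*\big)=\big(h(s)-h(s')\big)\,m\otimes m.\tag{B.3}$$

On $\{s>s'\}$, the left sides of (B.2) and (B.3) are $2(c_1\nu_1-c_2\nu_2^*)$ and $2(\nu_1/c_1-\nu_2^*/c_2)$. Since $c_1\ne c_2$, we can solve for $\nu_1$ and $\nu_2^*$. Substitution in (B.1) gives
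$$|1-j(s)h(s')|\le C\big(|j(s)-j(s')|+|h(s)-h(s')|\big)\tag{B.4}$$
for $m\otimes m$-almost every pair with $s>s'$. The symmetry of (B.1) extends this to $s<s'$. It also holds on the diagonal, where the measure in (B.1) vanishes.

Let $(j_0,h_0)$ belong to the $m$-essential range of $(j,h)$. Apply (B.4) to points $s,s'$ at which $(j,h)$ is within $\varepsilon$ of $(j_0,h_0)$, and let $\varepsilon\to0$. This gives $j_0h_0=1$. Hence
$$jh=1\qquad m\text{-almost everywhere}.\tag{B.5}$$

The symmetry of (B.1) also gives $j(s)h(s')=j(s')h(s)$. Thus $j$ and $h$ are linearly dependent, and so are $u_1$ and $u_2$. Suppose that $\nu_1$ and $\nu_2$ are both nonzero. Then
$$\int u_1\arctan s\,dm>0>\int u_2\arctan s\,dm,$$
so $u_2$ is a negative multiple of $u_1$. On the set $\{u_1\ne0\}$, which has positive measure,
$$jh=u_1^2+u_2^2+\Big(\frac{c_1}{c_2}+\frac{c_2}{c_1}\Big)u_1u_2<u_1^2+u_2^2\le1 .$$
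This contradicts (B.5). ∎

The equivalence of (8) with (B.1)–(B.3) does not use the hypothesis on the diagonal. In Example 1 we have $m=\delta_1+\delta_{-1}$, $h=0$ and $j(\pm1)=\pm(c_1-c_2)/2$, and the three identities hold at each of the four points.

## Appendix C. Proof of Lemma 3

Fix $\tau\in\mathbb N$ and a nonnegative $\chi\in C_c^\infty(I)$. In this appendix and the next, $S_\omega$, $D_\omega$ and $F_\omega$ are multiplied by $\chi(\sigma)$. They are evaluated along the $n$-th approximation, with $c=\sqrt{f^n}$. On $\operatorname{supp}\chi$ the slopes $f_i^n$ are bounded below uniformly in $n$. These functions are therefore uniformly bounded, and they and their products converge weakly-* almost surely to their averages $\langle\cdot\rangle$, extended by zero outside $O$.

We write $\Gamma_n=\Gamma_n(\tau)\ge1$ and
$$[X]_n=\mathbb E\big[\,|X|/\Gamma_n\big].$$
Stochastic calculus is carried out on the original probability space. The resulting inequalities depend only on the law of (9), so limits may be taken on the space of Section 3.3. Constants may depend on $\tau$, $\chi$, the data and the test functions, but not on $n$ or on the parameters $N,\omega,\ell,\theta,\varepsilon$ below.

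*Step 1: balance laws.* Let $N\ge1$, and let $(\eta,q)$ be an entropy pair with $|\omega|\le N$. The function $\eta$ is $C^1$ in $(\sigma,e,A)$, because the terms of $\eta_\sigma$ that involve $c$ or $c_\sigma$ as a factor vanish at $e=0$. By (7), its $(e,A)$-gradient has Lipschitz constant at most $CN^2$.

Itô's formula, (A.1) and (7) give
$$d\eta=(q+q^\mu)_x\,dt+w\,dt+i\omega\,(qg'+\mu\eta g'')\,dB,\tag{C.1}$$
where $q^\mu=i\omega\mu\eta A_x$ and
$$w=\eta_\sigma p+\eta_Af'ea-q_\sigma a-i\omega\mu\,\eta_xA_x+O(N^2).$$
The last term collects the Itô correction and the contribution of $b$. The chain rule for $q_x$ is valid also on $\{e=0\}$, since $e_x=0$ almost everywhere there.

All these terms vanish for $\sigma\notin\operatorname{supp}\chi$, apart from the bounded last one. On $\operatorname{supp}\chi$,
$$|\eta_\sigma|+|q_\sigma|\le CN(1+|e|),\qquad|\eta_x|\le CN\big(|A_x|+|e_x|+(1+|e|)|a|\big).$$
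It follows that
$$|w|\le CN^2R,\qquad|q^\mu|\le CN\sqrt\mu\,R.\tag{C.2}$$

*Step 2: compactness in time.* Fix $N$ and a smooth function $\psi(x)$, and let $y^n(t)=\int\eta\psi\,dx$. By (C.1) and (C.2), $y^n$ is the sum of a process with variation at most $C_N\Gamma_n$ and a stochastic integral with bounded integrand. Its moving average $y^n_\delta(t)=\delta^{-1}\int_t^{t+\delta}y^n$ therefore satisfies
$$\Big[\int_0^{\tau-\delta}|y^n-y^n_\delta|\,dt\Big]_n\le C_N\sqrt\delta,\qquad0<\delta<1 .$$
For fixed $\delta$, the averages converge almost surely by weak-* convergence. Since $\Gamma_n$ is tight and $y^n$ is bounded, $y^n$ converges in probability in $L^2(0,\tau)$. Applying this to each Fourier coefficient of the bounded function $\eta$ gives
$$\eta\to\langle\eta\rangle\quad\text{in }L^2(0,\tau;H^{-1}),\ \text{in probability}.\tag{C.3}$$

*Step 3: interaction identity.* For $0<\ell<\frac14$, let $k_\ell\ge0$ be an even smooth mollifier supported in $(-\ell,\ell)$, with $\|k_\ell'\|_{L^1}\le C/\ell$. Let $G_\ell$ be the function supported in $[-\ell,\ell]$ with $G_\ell'=\delta_0-k_\ell$. Then $\|G_\ell\|_{L^1}\le\ell$.

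Take two entropy pairs with frequencies in $[-N,N]$, and a test function $\varphi\in C_c^\infty(\mathbb T\times(0,\tau))$. Apply Itô's product rule to
$$\int\varphi\,\eta\,(G_\ell*\tilde\eta)\,dx,$$
which vanishes at $t=0$ and $t=\tau$. After integration by parts, the fluxes $q$ and $\tilde q$ contribute
$$\iint\varphi\,\big(\eta\,(\tilde q-k_\ell*\tilde q)-q\,(\tilde\eta-k_\ell*\tilde\eta)\big)+O(\ell).$$
The terms with $\varphi_t$, $w$, $\tilde w$ and the covariation each contain a convolution with $G_\ell$. By (C.2), they contribute at most $C\ell N^2\Gamma_n$. The viscous fluxes contribute at most $CN\sqrt\mu\,\Gamma_n$. The stochastic integrand is bounded by $C\ell N$. Consequently,
$$\Big[\iint\varphi\,\big(\eta\tilde q-q\tilde\eta-\eta\,k_\ell*\tilde q+q\,k_\ell*\tilde\eta\big)\Big]_n\le C\big(\ell N^2+N\sqrt{\mu_n}\big).\tag{C.4}$$

*Step 4: passage to the limit.* By (C.3), $k_\ell*(\varphi\eta)$ and $k_\ell*\tilde\eta$ converge strongly in $L^2$, in probability. The integral in (C.4) is bounded by a deterministic constant, and $\Gamma_n\to\Gamma<\infty$ almost surely. Letting $n\to\infty$ and then $\ell\to0$, we obtain
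$$\iint\varphi\,\big(\langle\eta\tilde q-q\tilde\eta\rangle-\langle\eta\rangle\langle\tilde q\rangle+\langle q\rangle\langle\tilde\eta\rangle\big)=0\qquad\text{almost surely}.$$
Taking countably many $\tau,\chi,\varphi$ and all rational frequencies gives (8) almost everywhere in $O$. Continuity in the frequencies extends it to all entropy pairs. ∎

## Appendix D. Proof of Lemma 4

Fix $\theta\in(0,\frac14)$ and $N\ge1$, and put $\ell=\theta/N^2$. Take $n$ so large that $N\sqrt{\mu_n}\le1$. For $0\le\omega\le N$, define
$$J_\omega=\operatorname{Im}\int g'\,S_\omega\,(k_\ell*\bar D_\omega)\,dx,\qquad Q_\omega=\operatorname{Re}\int (g')^2\big(S_\omega\,k_\ell*\bar S_\omega-F_\omega\,k_\ell*\bar D_\omega\big)dx,$$
and let
$$J=\frac1N\int_0^NJ_\omega\,d\omega,\qquad Q=\frac1{N^2}\int_0^N\omega\,Q_\omega\,d\omega .$$
All these processes are bounded by $C$. Note that $(\bar D_\omega,\bar S_\omega)$ is an entropy pair with frequency $-\omega$.

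*Step 1: $Q$ detects the atom at $e=0$.* We have
$$S_\omega\bar S_\omega-F_\omega\bar D_\omega=4\chi(\sigma)^2\cos(2\omega ce).$$
Let $\kappa(z)=4\int_0^1s\cos(sz)\,ds$. This function is bounded and continuous, tends to zero at infinity, and has $\kappa(0)=2$. For a nonnegative $\varphi_0\in C_c^\infty(0,\tau)$, set
$$X_n=\iint\varphi_0\,(g')^2\chi(\sigma)^2\,\kappa(2Nce)\,dx\,dt .$$
Apply (C.4) with $\varphi=\varphi_0(g')^2$, take real parts, and integrate against $N^{-2}\omega\,d\omega$. The Cauchy–Schwarz inequality then gives
$$[X_n]_n\le C\big(\theta+N\sqrt{\mu_n}\big)+C\Big[\int_0^\tau Q^2dt\Big]_n^{1/2}.\tag{D.1}$$

*Step 2: $Q$ determines the quadratic variation of $J$.* By (C.1), the coefficient of $dB$ in $dJ_\omega$ is
$$\operatorname{Im}\int g'\Big(i\omega g'F_\omega\,k_\ell*\bar D_\omega-i\omega S_\omega\,k_\ell*(g'\bar S_\omega)\Big)dx+O(N\mu).$$
Since $k_\ell*(g'\bar S_\omega)=g'\,k_\ell*\bar S_\omega+O(\ell)$, this equals $-\omega Q_\omega+O(1/N)$.

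In the drift of $J_\omega$, we move the derivatives of the fluxes onto $k_\ell$ and $g'$. The time integral of the absolute value of these terms is at most $C\Gamma_n/\ell$. The terms with $w$ and the covariation contribute at most $CN^2\Gamma_n$. Averaging in $\omega$, we obtain
$$dJ=\Theta\,dt-N\big(Q+O(N^{-2})\big)\,dB,\qquad\int_0^\tau|\Theta|\,dt\le\frac{CN^2}\theta\,\Gamma_n .\tag{D.2}$$

For $\varepsilon\in(0,1)$, let $\Psi(z)=\varepsilon\sqrt{\varepsilon^2+z^2}$. Then
$$|\Psi'|\le\varepsilon,\qquad0\le\Psi''\le1,\qquad1-\Psi''(z)\le C|z|/\varepsilon .$$
Itô's formula gives
$$\frac{N^2}2\int_0^\tau\Psi''(J)\big(Q+O(N^{-2})\big)^2dt=\Psi(J(\tau))-\Psi(J(0))-\int_0^\tau\Psi'(J)\,dJ .$$
On the right, the boundary terms are at most $C\varepsilon$, and the drift is at most $C\varepsilon N^2\Gamma_n/\theta$. The stochastic integral has first absolute moment at most $C\varepsilon N$. Dividing by $N^2$ and using the bound on $1-\Psi''$, we find
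$$\Big[\int_0^\tau Q^2dt\Big]_n\le C\Big(\frac\varepsilon\theta+\frac1{N^2}+\frac1\varepsilon\,\mathbb E\int_0^\tau|J|\,dt\Big).\tag{D.3}$$

*Step 3: the limit of $J$ is small.* Let $J^\infty_N$ be defined like $J$, with $\langle S_\omega\rangle$ and $\langle D_\omega\rangle$ in place of $S_\omega$ and $D_\omega$. By (C.3) and bounded convergence, $\mathbb E\int_0^\tau|J-J_N^\infty|\,dt\to0$ as $n\to\infty$. We claim that, for fixed $\theta$,
$$\mathbb E\int_0^\tau|J_N^\infty|\,dt\to0\qquad\text{as }N\to\infty.\tag{D.4}$$

It suffices to show that $J_N^\infty(t)\to0$ for a fixed sample and almost every $t$. As in Appendix B, write
$$\langle S_\omega\rangle(x)=\int\exp(i\omega s)\,m_x(ds),\qquad\langle D_\omega\rangle(x)=\int\exp(i\omega s)\,h_x(s)\,m_x(ds).$$
Here $m_x\ge0$ includes the factor $\chi(\sigma)$ and has mass at most $C$. The function $h$ is real and bounded, and we take it jointly measurable, as a Radon–Nikodym derivative on $\mathbb T\times\mathbb R$.

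Let $K(z)=\int_0^1\sin(sz)\,ds=(1-\cos z)/z$, and let
$$d\pi_\ell=k_\ell(x-y)\,m_x(ds)\,m_y(ds')\,dx\,dy .$$
Then
$$J_N^\infty=\int g'(x)\,K(N(s-s'))\,h_y(s')\,d\pi_\ell .$$
The measure $\pi_\ell$ is symmetric under $(x,s)\leftrightarrow(y,s')$, and $K$ is odd. Therefore
$$2J_N^\infty=\int K(N(s-s'))\,\big(g'(x)h_y(s')-g'(y)h_x(s)\big)\,d\pi_\ell .$$
Since $|K(z)|\le\min\{1,2/|z|\}$, for every $\delta>0$ we have
$$K(Nz)^2\le3\exp(-z^2/\delta^2)+4/(N\delta)^2 .$$
The Cauchy–Schwarz inequality now gives
$$|J_N^\infty|^2\le C\ell^2+\frac C{(N\delta)^2}+C\iint k_\ell(x-y)\,U_\delta(x,y)\,dx\,dy,$$
where
$$U_\delta(x,y)=\iint\exp\big(-(s-s')^2/\delta^2\big)\big(h_x(s)-h_y(s')\big)^2\,m_x(ds)\,m_y(ds').$$

Expand the square and write the Gaussian as a Fourier integral. This represents $U_\delta$ as an absolutely convergent superposition of products of a bounded function of $x$ and a bounded function of $y$. Since $k_\ell$ is an approximate identity and $\ell=\theta/N^2\to0$,
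$$\limsup_{N\to\infty}|J_N^\infty|^2\le C\int U_\delta(x,x)\,dx .$$
The integrand defining $U_\delta(x,x)$ is bounded. It vanishes when $s=s'$, and tends to zero as $\delta\to0$ when $s\ne s'$. Dominated convergence proves (D.4).

*Step 4: conclusion.* Insert (D.3) into (D.1). Let $n\to\infty$ and then $N\to\infty$. Since $\langle\kappa(2Nce)\rangle\to2\nu_{x,t}\{e=0\}$ boundedly on $O$, we obtain
$$\mathbb E\Big[\frac2\Gamma\iint\varphi_0\,(g')^2\chi(\sigma)^2\,\nu_{x,t}\{e=0\}\,dx\,dt\Big]\le C\theta+C\sqrt{\varepsilon/\theta}.$$
Take $\varepsilon=\theta^2$ and let $\theta\to0$. The nonnegative integral vanishes almost surely. A countable exhaustion in $\tau$, $\varphi_0$ and $\chi$ completes the proof. ∎

## Appendix E. Proof of Theorem 1

Take any approximating sequence and any limit as in Section 3.3. We show that it gives a martingale solution. The next four paragraphs concern a fixed sample outside a null set.

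The sequence $\Gamma_n(\tau)$ is bounded, and $\sigma^n\to\sigma$ locally uniformly. Hence $\sigma(\cdot,0)=\sigma_0$ and $\sigma_x,\sigma_t\in L^\infty(0,\tau;L^2)$. By (A.3), $A^n\rightharpoonup\sigma_x$. Thus $v^n$ converges weakly to
$$v:=v_0+\int_0^t\sigma_x\,ds+L .$$

Since $f_i^n(\sigma^n)\to f_i(\sigma)$ locally uniformly, on $\mathbb T\times(0,\infty)$ we have
$$v_x=\lambda_1-\lambda_2,\qquad\sigma_t=f_1(\sigma)\lambda_1-f_2(\sigma)\lambda_2 .\tag{E.1}$$
Both measures are finite on bounded time intervals. Let $\lambda=\min\{\lambda_1,\lambda_2\}$. Then $(v_x)_+=\lambda_1-\lambda$ and $(v_x)_-=\lambda-\lambda_2$, so (4) is equivalent to
$$\big(f_1(\sigma)-f_2(\sigma)\big)\lambda=0.\tag{E.2}$$

On $O$ we have $\lambda_1=\langle e_+\rangle\,dx\,dt$ and $\lambda_2=\langle|e_-|\rangle\,dx\,dt$. Because $g'\ne0$ almost everywhere, Lemmas 3 and 4 show that Lemma 2 applies at almost every point of $O$ where $f_1(\sigma)\ne f_2(\sigma)$. At such a point one of the two densities is zero. This proves (E.2) on $O$.

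Suppose that $\sigma^+$ is finite. On $\{\sigma>\sigma^+\}$ we have $f_1(\sigma)=0$, so $\sigma_t\le0$ there by (E.1). Hence $(\sigma-\sigma^+)_+$ is nonincreasing in time, and $\sigma\le\sigma^+$ everywhere. On the level set $\{\sigma=\sigma^+\}$, the Sobolev derivative $\sigma_t$ vanishes almost everywhere, while $f_1(\sigma)=0<f_2(\sigma)$. By (E.1), $\lambda_2$ vanishes on this set, and so does $\lambda$. The same argument applies at $\sigma^-$. Thus $\sigma$ takes values in $\bar I$, (E.2) holds everywhere, and $(v,\sigma)$ is a motion.

Finally, for each $n$ the increments of the Brownian motion after time $t$ are independent of the restriction of $(B,\sigma^n)$ to $[0,t]$. This independence is preserved by convergence in law. The limit $B$ is therefore a Brownian motion for the completed filtration generated by $(B,\sigma)$, and $v$ is adapted to that filtration by its definition. Estimate (10) follows from (6), weak lower semicontinuity and Fatou's lemma. Tightness was shown in Section 3.3, and the argument applies to every subsequence, which proves the statement about limit points. ∎
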